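\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PMI}{\mathrm{PMI}}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\nor}[1]{\left\lVert #1 \right\rVert}

\title{A Short Proof of the Universality of KME-CLIP\\ by Posterior Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the approximation guarantee for KME-CLIP, a variant of CLIP whose similarity is the logarithm of an inner product of positively weighted kernel embeddings.
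Yoshida et al.\ showed that, under conditional independence and a Lipschitz condition, this inner product approximates the exponential of the pointwise mutual information (PMI) uniformly, and that the contrastive loss approaches its infimum as the point sets grow.
Their argument combines three separate estimates.
We instead write $\exp(\PMI)$ as the posterior average of a single Lipschitz function and round that function upward.
The resulting score lies between $\exp(\PMI)$ and $\exp(\PMI)+\epsilon$, so the loss bound follows from the monotonicity of the logarithm.
The proof takes half a page, needs regularity of only one modality, and bounds the excess loss by $\log(1+\epsilon)$ in place of $O(\sqrt\epsilon\log(1/\epsilon))$.
\end{abstract}

\section{Introduction}

A basic question about a contrastive model such as CLIP \citep{radford2021} is whether its similarity function is expressive enough to minimize the contrastive loss.
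At the population level, the target is the pointwise mutual information (PMI) of the two modalities \citep{oord2018,zhang2023}, so this is a question of approximation.

\citet{yoshida2026} answered it for their model KME-CLIP, which compares two positively weighted point sets in a reproducing kernel Hilbert space (RKHS).
Their main theoretical result says that the RKHS inner product approximates $\exp(\PMI)$ uniformly, and that large enough point sets bring the loss arbitrarily close to its optimum.
They obtain it from a universal approximation theorem for kernel mean embeddings (their Theorem~4), a stability estimate for the loss (their Theorem~3), and a sampling bound (their Theorem~5).
To our knowledge, this is the only earlier proof.

Much of the work in that proof comes from two choices.
First, both factors of an $L^2$ inner product are approximated, so their errors have to be multiplied out.
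Second, the error may have either sign, which is delicate because the loss takes a logarithm and $\exp(\PMI)$ may vanish.

In this paper, we avoid both.
We treat one factor as a probability measure, which averages an error without enlarging it, and we approximate the other factor from above.

The paper makes the following contributions.
\begin{enumerate}
    \item We write down explicit positive weights whose score majorizes $\exp(\PMI)$ (Section~\ref{sec:construction}).
    \item We prove the uniform approximation and the near-optimality of the loss in one argument (Theorem~\ref{thm:main}, Appendix~\ref{app:main}). This gives the result of \citet{yoshida2026} in every dimension $d\ge1$, under a weaker hypothesis and with an explicit point-set size (Corollary~\ref{cor:original}).
    \item We also recover their two intermediate estimates in a few lines each, the first with a better rate (Section~\ref{sec:intermediate}). The main proof uses neither.
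\end{enumerate}

\section{Preliminaries}

\subsection{Contrastive loss and pointwise mutual information}

Let $(X,Y)$ be a random image--text pair in $\mX\times\mY$.

\begin{assumption}[Densities]\label{ass:density}
The pair $(X,Y)$ has a density $p(x,y)$ relative to a product reference measure, with marginal densities $p(x)$ and $p(y)$.
\end{assumption}

As is implicit in any statement about PMI at every point, we take the marginals to be positive, all densities to be jointly measurable, and marginalization identities to hold pointwise. We write
\[
    r(x,y):=\exp(\PMI(x,y))=\frac{p(x,y)}{p(x)p(y)},
    \qquad\text{so that}\qquad
    \E_{p(x')}[r(x',y)]=\E_{p(y')}[r(x,y')]=1 .
\]
The population contrastive loss of a similarity $S:\mX\times\mY\to[-\infty,\infty)$ is
\begin{equation}\label{eq:loss}
    L_S:=\frac12\E_{p(x,y)}\!\left[-\log\frac{e^{S(x,y)}}{\E_{p(x')}[e^{S(x',y)}]}\right]
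    +\frac12\E_{p(x,y)}\!\left[-\log\frac{e^{S(x,y)}}{\E_{p(y')}[e^{S(x,y')}]}\right].
\end{equation}
Its infimum, taken over all measurable $S$ for which it is defined, is well known. Appendix~\ref{app:aux} recalls the short proof.

\begin{theorem}[{\citealp[Proposition~1]{zhang2023}}]\label{thm:optimum}
Under Assumption~\ref{ass:density}, $\inf_S L_S=L_{\log r}=-\E_{p(x,y)}[\log r]$.
\end{theorem}

\subsection{RKHS notation and the KME-CLIP similarity}

Let $k_\sigma(u,v):=\exp(-\nor{u-v}^2/(2\sigma^2))$ be the Gaussian kernel on $\R^d$, and let $\mH$ be its RKHS.
A KME-CLIP model with point-set sizes $m_\mX,m_\mY$ consists of $\sigma>0$, encoders $f_i^\mX,f_j^\mY$ with values in $\R^d$, and strictly positive weight functions $w_i^\mX,w_j^\mY$.
Its similarity is $\log h$, where the \emph{score} $h$ is
\begin{equation}\label{eq:score}
\begin{aligned}
    h(x,y)&:=\Bigl\langle\sum_{i=1}^{m_\mX}w_i^\mX(x)k_\sigma(f_i^\mX(x),\cdot),\ \sum_{j=1}^{m_\mY}w_j^\mY(y)k_\sigma(f_j^\mY(y),\cdot)\Bigr\rangle_{\mH}\\
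    &\phantom{:}=\sum_{i,j}w_i^\mX(x)\,w_j^\mY(y)\,k_\sigma(f_i^\mX(x),f_j^\mY(y)).
\end{aligned}
\end{equation}

\section{Proposed construction}\label{sec:construction}

\subsection{Key insight: $\exp(\mathrm{PMI})$ as a posterior average}

We use the latent-variable model of \citet{yoshida2026}.

\begin{assumption}[Conditional independence]\label{ass:latent}
There is a random variable $Z$, with law $\rho$ on a compact metric space $\mZ$, such that $p(x,y|z)=p(x|z)p(y|z)$.
\end{assumption}

Define the likelihood ratio of an image and the posterior law of $Z$ given a text by
\[
    a_x(z):=\frac{p(x|z)}{p(x)},
    \qquad
    \mathrm{d}P_y(z):=\frac{p(y|z)}{p(y)}\dd\rho(z).
\]
Then $a_x$ is nonnegative with $\rho$-mean one, and $P_y$ is a probability measure.
Dividing $p(x,y)=\int p(x|z)p(y|z)\dd\rho(z)$ by $p(x)p(y)$ gives
\begin{equation}\label{eq:posterior}
    r(x,y)=\int_\mZ a_x\dd P_y .
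\end{equation}
For a finite latent space, this factorization appears in \citet{tosh2021a,tosh2021b}.
Its advantage here is that every pointwise bound on $a_x$ passes to $r$ with the same sign and the same size, whatever $P_y$ is.
Thus only $a_x$ needs to be regular.

\begin{assumption}[Regularity of one modality]\label{ass:lipschitz}
There is $C_L>0$ such that $a_x$ is $C_L$-Lipschitz on $\mZ$ for every $x\in\mX$.
\end{assumption}

This is half of Assumption~3 of \citet{yoshida2026}, which also imposes the condition on $p(y|\cdot)/p(y)$.

\subsection{Proposed weights}\label{sec:weights}

Let $N(t)<\infty$ be the least number of closed balls of radius $t$ that cover $\mZ$.
Given $\eta>0$, put $m:=N(\eta/C_L)$ and let $z_1,\dots,z_m$ be the centers of such a cover.
Let $J(z)$ be the index of the first ball that contains $z$; this is a Borel function.
Take any distinct $u_1,\dots,u_m\in\R^d$, and for $1\le i\le m$ set
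\begin{equation}\label{eq:weights}
    f_i^\mX=f_i^\mY\equiv u_i,
    \qquad
    w_i^\mX(x):=a_x(z_i)+\eta,
    \qquad
    w_i^\mY(y):=P_y(J=i)+\sigma .
\end{equation}
The weights are measurable and strictly positive.
The offset $\eta$ rounds $a_x$ upward.
The offset $\sigma$ serves only to make the text weights positive, and we reuse the length-scale for it so that there is a single limit to take.

\subsection{Comparison with the existing proof}

We keep three ingredients from \citet{yoshida2026}: a finite cover of $\mZ$, distinct points that a narrow Gaussian makes almost orthogonal, and the fact that the functions $a_x$ are uniformly bounded.
The remaining steps are removed as follows.
\begin{itemize}
    \item \textbf{Approximation.} Their proof replaces both likelihood ratios by step functions, expands the product of the errors, gives each modality the square roots of the cell masses, and bounds the cross terms by the Cauchy--Schwarz inequality. By \eqref{eq:posterior}, we need only integrate one pointwise inequality.
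    \item \textbf{Loss.} Their Theorem~3 requires a floor $h\ge\delta$. It rests on a lemma that splits the integral of $r\log(r/h)$ at the level $r=\sqrt\epsilon$ and estimates three terms. For our score $h\ge r$, so this integrand is never positive.
    \item \textbf{Discretization.} They pass from integrals to point sets by sampling. We work with point sets throughout. (Their measure is also finitely supported, so this saving was already available in their construction.)
\end{itemize}

\section{Theory}\label{sec:theory}

\subsection{Guarantee for KME-CLIP}

\paragraph{Approximation from above and near-optimal loss.}
Our main statement controls the score and the loss together. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:density}--\ref{ass:lipschitz} hold, and let $d\ge1$ and $\epsilon>0$.
Take $\eta=\epsilon/3$ in Section~\ref{sec:weights}.
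For every sufficiently small $\sigma>0$, the score $h$ of the model \eqref{eq:weights} satisfies
\begin{equation}\label{eq:sandwich}
    \exp(\PMI(x,y))\le h(x,y)<\exp(\PMI(x,y))+\epsilon
    \qquad\text{for all }x\in\mX,\ y\in\mY,
\end{equation}
and
\begin{equation}\label{eq:excess}
    L_{\log h}\le\inf_S L_S+\log(1+\epsilon).
\end{equation}
\end{theorem}

\paragraph{Integral form and growing point sets.}
The statements of \citet{yoshida2026} follow by a change of notation (Appendix~\ref{app:original}).
Part~(a) below is their Theorem~4, and part~(b) is the guarantee that they derive from their Theorems~3--5.

\begin{corollary}\label{cor:original}
Under the hypotheses of Theorem~\ref{thm:main}, the following hold.
\begin{itemize}
    \item[(a)] There are $\sigma>0$, a probability measure $\mu$ on $\R^d$, and strictly positive $g_X^x,g_Y^y\in L^2(\mu)$ such that, for all $x\in\mX$ and $y\in\mY$,
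    \[
        \left|\ip{\int k_\sigma(\cdot,u)g_X^x(u)\dd\mu(u),\ \int k_\sigma(\cdot,u)g_Y^y(u)\dd\mu(u)}_\mH-\exp(\PMI(x,y))\right|<\epsilon .
    \]
    \item[(b)] For all $m_\mX,m_\mY\ge N(\epsilon/(3C_L))$, some KME-CLIP model with these sizes satisfies \eqref{eq:sandwich} and \eqref{eq:excess}. Hence the infimum of the loss over KME-CLIP models tends to $\inf_SL_S$ as $m_\mX,m_\mY\to\infty$.
\end{itemize}
If $d\ge2$, the measure and the encoders can be confined to the unit sphere.
\end{corollary}

For example, if $N(t)=O(t^{-s})$ as $t\to0$, then $m$ points per modality give a uniform error and an excess loss of order $m^{-1/s}$.

\begin{remark}[No latent variable]
The proof uses the latent variable only through \eqref{eq:posterior} and the stated properties of $a_x$ and $P_y$.
It therefore also applies under Assumption~\ref{ass:density} when $\mY$ is a compact metric space and the functions $r(x,\cdot)$ are uniformly Lipschitz.
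In that case, take $\mZ=\mY$, $a_x=r(x,\cdot)$, $P_y=\delta_y$, and let $\rho$ be the law of $Y$.
\end{remark}

\subsection{Intermediate estimates of the original proof}\label{sec:intermediate}

The next two estimates play no part in Theorem~\ref{thm:main}.
We include them so that all three theorems behind the original guarantee are covered.

\paragraph{Errors of either sign.}
A score that need not majorize $r$ can also be handled without splitting the domain (Appendix~\ref{app:twosided}).

\begin{proposition}\label{prop:twosided}
Under Assumption~\ref{ass:density}, let $\epsilon,\delta>0$, and let $h$ be measurable with $h\ge\delta$ and $|h-r|\le\epsilon$. Then
\[
    L_{\log h}\le\inf_SL_S+2\epsilon+\epsilon\log(1+\epsilon/\delta).
\]
\end{proposition}

For $\epsilon\le1$ we have $\epsilon\le\sqrt\epsilon$ and $1+\epsilon/\delta\le1/\epsilon+1/\delta$.
The proposition therefore implies the bound $3\sqrt\epsilon+\sqrt\epsilon\log(1/\epsilon+1/\delta)$ on the excess loss, which is Theorem~3 of \citet{yoshida2026}.

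\paragraph{Discretization of a general embedding.}
Their Theorem~5 is an instance of Maurey's sampling argument \citep{pisier1981}.
Appendix~\ref{app:sampling} gives their proof in Hilbert-space notation, and we claim no novelty for it.

\begin{proposition}\label{prop:sampling}
Let $k$ be a positive definite kernel on $\R^d$ with a strongly measurable feature map into its RKHS $\mH_k$, and suppose that $K:=\sup_uk(u,u)<\infty$.
For every probability measure $\mu$, every $g\in L^2(\mu)$, and every $m\ge1$, there are $u_1,\dots,u_m\in\R^d$ with
\[
    \Bigl\|\int k(u,\cdot)g(u)\dd\mu(u)-\frac1m\sum_{i=1}^mk(u_i,\cdot)g(u_i)\Bigr\|_{\mH_k}\le\sqrt{K/m}\,\nor{g}_{L^2(\mu)} .
\]
\end{proposition}

\section{Related Work}

\paragraph{Weighted point sets.}
The model and the result that we reprove are due to \citet{yoshida2026}.
Earlier, \citet{uesaka2025} approximated a Lipschitz PMI by weighted point sets, using signed weights, a $c_0$-universal kernel, and no outer logarithm.
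Their proof also treats the modalities asymmetrically, by covering the support of only one of them.

\paragraph{Posterior representations.}
\citet{tosh2021a,tosh2021b} factorized the density ratio into a posterior and a likelihood ratio for a finite hidden variable.
For a general hidden variable, \citet{tosh2021b} obtained a mean-square approximation by sampling.
Apart from the offset $\sigma$, our text embedding is the conditional mean embedding \citep{song2009} of $u_{J(Z)}$ given $Y=y$.

\paragraph{Expressivity of inner-product scores.}
\citet{stuart2026} showed that two-tower CLIP approximates joint distributions in Kullback--Leibler divergence.
\citet{li2026} bounded the excess contrastive loss of spectral and neural inner-product scores.
These results concern the Euclidean inner product with a growing embedding dimension, whereas here the dimension is fixed and the point sets grow.

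\paragraph{Other related work.}
Approximating a density from above and paying only for its normalization is a standard bracketing device in Bayesian nonparametrics \citep{barron1999,ghosal2000}.
Our loss bound applies this device to the denominators of the contrastive loss.

\section{Conclusion}

We have reduced the approximation guarantee for KME-CLIP to averaging one pointwise inequality against a posterior and letting the length-scale shrink.
Because the score majorizes $\exp(\PMI)$, zeros of the joint density need no separate treatment.

Like the original theorem, ours is an existence result: the weights depend on the unknown distribution, and nothing is claimed about what training finds.
It would be useful to know how many points are needed when the length-scale is bounded below and the encoders lie on the unit sphere.

\appendix

\section{Proof of auxiliary results}\label{app:aux}

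\begin{proof}[Proof of Theorem~\ref{thm:optimum}]
The expectation $\E_{p(x,y)}[\log r]$ exists in $(-\infty,\infty]$ because $r\log r\ge-1/e$.
For $S=\log r$, both denominators in \eqref{eq:loss} equal one, so $L_{\log r}=-\E_{p(x,y)}[\log r]$.
For any other $S$, let $t(x,y)$ be either fraction in \eqref{eq:loss}.
Then $\log s\le s-1$ gives $\E_{p(x,y)}[\log(t/r)]\le\E_{p(x)p(y)}[t]-1=0$, and hence $L_S\ge L_{\log r}$.
\end{proof}

\section{Proof of results in Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Recall that $w_i^\mX(x)=a_x(z_i)+\eta$ and $w_j^\mY(y)=P_y(J=j)+\sigma$.
Every $z$ lies within distance $\eta/C_L$ of $z_{J(z)}$, so
\[
    a_x(z)\le w^\mX_{J(z)}(x)\le a_x(z)+2\eta .
\]
Integrating against $P_y$ and using \eqref{eq:posterior}, we obtain
\begin{equation}\label{eq:h0}
    r(x,y)\le h_0(x,y):=\sum_{i=1}^m w_i^\mX(x)P_y(J=i)\le r(x,y)+2\eta .
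\end{equation}
Since $k_\sigma(u_i,u_i)=1$, the score \eqref{eq:score} is
\[
    h(x,y)=h_0(x,y)+\sum_{i=1}^m w_i^\mX(x)\Bigl[\sum_{j\ne i}P_y(J=j)\,k_\sigma(u_i,u_j)+\sigma\sum_{j=1}^mk_\sigma(u_i,u_j)\Bigr].
\]
Each bracket is nonnegative and at most $\sum_{j\ne i}k_\sigma(u_i,u_j)+m\sigma$, which tends to zero as $\sigma\to0$ because the points $u_j$ are distinct.
Moreover, $w_i^\mX\le1+C_L\operatorname{diam}\mZ+\eta$, because $a_x$ is $C_L$-Lipschitz with $\rho$-mean one.
Hence $0\le h-h_0<\eta$ on all of $\mX\times\mY$ once $\sigma$ is small.
Together with \eqref{eq:h0} and $3\eta=\epsilon$, this proves \eqref{eq:sandwich}.

Now take $S=\log h$ in \eqref{eq:loss}.
By \eqref{eq:sandwich}, both numerators are at least $r(x,y)$.
Both denominators are at most $1+\epsilon$, since $r$ has mean one in each variable.
Thus $L_{\log h}\le-\E_{p(x,y)}[\log r]+\log(1+\epsilon)$, which is \eqref{eq:excess} by Theorem~\ref{thm:optimum}.
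\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}\label{app:original}

\begin{proof}
For (a), let $\mu$ be uniform on $\{u_1,\dots,u_m\}$.
Put $g_X^x(u_i):=m\,w_i^\mX(x)$ and $g_Y^y(u_i):=m\,w_i^\mY(y)$, and extend both functions by $1$ elsewhere.
The inner product in (a) is then exactly $h(x,y)$, and \eqref{eq:sandwich} applies.
For (b), repeat a point as often as needed and divide its weight equally among the copies, which leaves $h$ unchanged.
If $d\ge2$, the unit sphere is infinite, so the $u_i$ can be chosen on it.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:twosided}}\label{app:twosided}

\begin{proof}
Since $r\le h+\epsilon$, we have $-\log h\le-\log r+\log(1+\epsilon/h)$.
The same inequality, with $h\log(1+\epsilon/h)\le\epsilon$ and $h\ge\delta$, gives
\[
    \E_{p(x,y)}[\log(1+\epsilon/h)]
    \le\E_{p(x)p(y)}[(h+\epsilon)\log(1+\epsilon/h)]
    \le\epsilon+\epsilon\log(1+\epsilon/\delta).
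\]
For $S=\log h$, both denominators in \eqref{eq:loss} are at most $1+\epsilon$, so they contribute at most $\epsilon$ to the loss.
Adding these bounds and applying Theorem~\ref{thm:optimum} proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampling}}\label{app:sampling}

\begin{proof}
Draw $U_1,\dots,U_m$ independently from $\mu$, and put $V_i:=g(U_i)k(U_i,\cdot)$.
The integral in the statement is $\E V_1$, and independence gives
\[
    \E\Bigl\|\frac1m\sum_{i=1}^mV_i-\E V_1\Bigr\|_{\mH_k}^2
    =\frac{\E\nor{V_1}_{\mH_k}^2-\nor{\E V_1}_{\mH_k}^2}{m}
    \le\frac{K\nor{g}_{L^2(\mu)}^2}{m}.
\]
For some realization, the squared error is at most its mean.
\end{proof}

\end{document}
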